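\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Informed Trading with Arbitrary Covariances]{Informed Trading with Arbitrary Covariances: Linear Equilibria and the Value of Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the CARA-normal market of Anthropelos and Robertson, where a strategic insider faces a price-taking uninformed trader, without their assumption that the precision matrices are proportional. With public order flow, a linear price-impact equilibrium always exists. It is unique if there are at most four assets, or if the insider is at most $1+\sqrt2$ times as risk tolerant as the uninformed trader, but it is not unique in general. In every linear equilibrium, the insider's ex-ante utility is strictly below its perfect-information value, and it converges to that value as the signal noise vanishes. Utility increases in the precision matrix among signals that satisfy a commutation condition. Without that condition monotonicity fails: with two assets and any risk tolerances, a private signal can be strictly worse than none.
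\end{abstract}

\maketitle

\section*{Introduction}

A large investor trades many assets at once. The portfolios about which she is best informed need not be the riskiest ones, nor those with the most noise trading. Since other traders watch all order flows, her order in one asset also changes what they believe about the rest.

\citet{AR}, henceforth AR, study a risk averse insider who accounts for her price impact when trading with a risk averse price taker. They construct a linear equilibrium and prove that the insider's ex-ante utility increases in her signal precision (their Theorems 1.2 and 3.2). For several assets they reduce equilibrium to a cubic matrix equation. They solve it when the precision matrices of the payoff, the signal noise and the noise trades satisfy
\begin{equation}\label{E:prop}
P_I=p_IP_X,\qquad P_N=p_NP_X^{-1},\qquad p_I,p_N>0,
\end{equation}
and leave the general case open. Under \eqref{E:prop}, a change of basis turns the market into independent, identical copies of a one-asset market. This paper determines what becomes of both theorems when \eqref{E:prop} is removed.

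\subsection*{Methodology and Main Contributions}
We parametrize equilibria by the informativeness of the order flow. Given this matrix, the price impact solves a linear equation, and the noise precision can be read off explicitly. A degree argument then solves the cubic equation for all $P_X,P_I,P_N$ (Theorem \ref{T:eq}). The equilibrium is unique among all impact matrices, symmetric or not, in a large region that includes every market with at most four assets. Some restriction is needed, since there are markets with at least three linear equilibria (Proposition \ref{P:multiple}).

Our main result on utility is Theorem \ref{T:perfect}. In every market and every linear equilibrium, a noisy signal is strictly worse for the insider than perfect information, and hence strictly worse than all sufficiently precise signals. The proof splits her utility into two determinants and bounds each of them eigenvalue by eigenvalue.

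Full monotonicity survives under either half of \eqref{E:prop} alone (Proposition \ref{P:aligned}). Given uniqueness, this follows quickly from the one-asset result of AR. It does not survive in general. For any risk tolerances there are two-asset markets, with a unique linear equilibrium, in which the insider prefers having no signal to having hers (Theorem \ref{T:negative}).

\subsection*{Connection with the related literature}
The model, the change of measure used below and the matrix equation are due to AR, who build on \citet{GS}, \citet{Kyle} and \citet{RV}. General covariances are treated for price takers by \citet{Admati}, and for risk neutral strategic traders by \citet{CK} and \citet{GMBB}. \citet{BE} allow a risk averse insider in continuous time, with risk neutral market makers. Closest to our existence result is \citet{KS}. In the multi-asset Rochet--Vila model, where both sides are risk neutral and the insider knows the payoff, they characterize the Gaussian impact matrix by a non-symmetric Riccati equation. Here the equation is cubic because the signal is noisy and the uninformed trader is risk averse.

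That information can hurt goes back to \citet{Hirsh}. \citet{NS} obtain a negative value of private information when all rational traders are strategic. Theorem \ref{T:negative} obtains it with a single strategic trader, a setting where AR show it cannot occur with one asset.

\subsection*{Structure of the paper}
Section \ref{S:eq} treats existence and uniqueness, Section \ref{S:util} the insider's utility, and Section \ref{S:int} the economics behind the results. The proofs are in Appendix \ref{A:proofs}.

\section{The Equilibrium}\label{S:eq}

A prime denotes transposition, $\Id$ is an identity matrix, $\preceq$ is the positive semidefinite order, and $|x|_A^2=x'Ax$.

\subsection*{Model and Uncertainty}
There are $d$ risky assets with payoff $X\sim\mathcal N(\mu_X,P_X^{-1})$ and supply $\Pi$, and the interest rate is zero. The insider $I$ observes $G=X+Z_I$, where $Z_I\sim\mathcal N(0,P_I^{-1})$. Noise traders demand $Z_N\sim\mathcal N(0,P_N^{-1})$. The vectors $X,Z_I,Z_N$ are independent, and $P_X,P_I,P_N$ are arbitrary symmetric positive definite matrices.

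The insider and the uninformed trader $U$ have exponential utilities with risk tolerances $\alpha_I,\alpha_U>0$. As in AR, trader $i$ starts from the Pareto optimal position $\alpha_i\wh\Pi$, where $\wh\Pi=\Pi/(\alpha_I+\alpha_U)$. Buying $\alpha_i\theta_i$ shares at price $p$ gives terminal wealth $\alpha_i(\wh\Pi'X+\theta_i'(X-p))$. We set
\begin{equation*}
\gamma=\frac{\alpha_I}{\alpha_U},\quad \Sigma=P_X^{-1},\quad R=(P_X+P_I)^{-1},\quad S=\Sigma-R,\quad Q=\alpha_I^2P_N,\quad N=Q^{-1}.
\end{equation*}
Thus $S$ is the payoff covariance explained by the signal, and $R$ is the remainder. We call the signal \emph{aligned} if $P_X^{-1/2}P_IP_X^{-1/2}$ commutes with $P_X^{1/2}P_NP_X^{1/2}$. Either equality in \eqref{E:prop} implies this.

\subsection*{Price-impact equilibrium}
Let $y=\theta_I+Z_N/\alpha_I$ be the order flow, and consider the pricing rule
\begin{equation}\label{E:rule}
p=\mu_X-\Sigma\wh\Pi+v+My,\qquad v\in\RR^d,\quad M\in\RR^{d\times d}.
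\end{equation}
The pair $(v,M)$ is an \emph{equilibrium} if there are trades $\theta_I,\theta_U$ such that:
\begin{enumerate}
\item[(a)] $\theta_I$ maximizes the insider's expected utility given $(G,Z_N)$, taking its effect on \eqref{E:rule} into account;
\item[(b)] $\theta_U$ maximizes the uninformed trader's expected utility given $y$, taking $p$ as given;
\item[(c)] $\alpha_I\theta_I+\alpha_U\theta_U+Z_N=0$.
\end{enumerate}
All equilibria in this paper are linear in this sense. The next result restates the matrix equation of AR.

\begin{proposition}\label{P:char}
Put $B=M+R$ and $K=M+M'+R$. Then $(v,M)$ is an equilibrium if and only if $v=0$, $K\succ0$ and
\begin{equation}\label{E:cubic}
M=\gamma\Sigma+SJ(B'+\gamma R),\qquad J:=(B'NB)^{-1}.
\end{equation}
\end{proposition}

\begin{theorem}\label{T:eq}
Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $P_X^{-1}P_I$.
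\begin{enumerate}
\item[(i)] An equilibrium exists for all $P_X,P_I,P_N,\alpha_I,\alpha_U$.
\item[(ii)] It is unique if the signal is aligned, or if
\begin{equation}\label{E:uniq}
1+\frac{1+2\gamma}{\min(d,\chi)}\ \geq\ (\sqrt2-1)\gamma .
\end{equation}
In particular, it is unique if $d\leq4$, or $\chi\leq4$, or $\alpha_I\leq(1+\sqrt2)\alpha_U$.
\item[(iii)] With the other parameters fixed, for Lebesgue almost every $P_N$ all equilibria have $M$ invertible.
\end{enumerate}
\end{theorem}

When $M$ is invertible, the price reveals $y$, and the price together with $G$ reveals $Z_N$. So for almost every $P_N$, nobody needs to observe order flow or noise trades directly.

\begin{proposition}\label{P:multiple}
There is a $d$ such that, for every sufficiently large $\gamma$, there are at least three equilibria for a nonempty open set of $d\times d$ matrices $(P_X,P_I,P_N)$.
\end{proposition}

We do not determine the least such $d$, and we do not claim that \eqref{E:uniq} is sharp.

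\section{Indirect Utility}\label{S:util}

\subsection*{Certainty Equivalents}
In an equilibrium, the insider's ex-ante certainty equivalent is
\begin{equation}\label{E:CE}
\alpha_I\Big(\wh\Pi'\mu_X-\tfrac12|\wh\Pi|_\Sigma^2\Big)+\frac{\alpha_I}{2}\log\Phi,\qquad \Phi:=\det\big(\Id+K^{-1}(S+MNM')\big).
\end{equation}
Only $\Phi$ depends on the signal. Let $q_1\leq\dots\leq q_d$ be the eigenvalues of $\Sigma^{-1}Q=\alpha_I^2P_XP_N$. With no signal ($S=0$) the impact matrix is $\gamma\Sigma$. With perfect information ($R=0$) it solves $M\Sigma^{-1}M-\gamma M=Q$. The corresponding values of $\Phi$ are
\begin{equation*}
\Phi_0=\prod_{k=1}^d\Big(1+\frac{\gamma^2}{(1+2\gamma)q_k}\Big),\qquad
\Phi_\infty=\prod_{k=1}^d\Big(1+\frac{\sqrt{\gamma^2+4q_k}}{2q_k}\Big).
\end{equation*}

\subsection*{Utility and the signal precision matrix}

\begin{theorem}\label{T:perfect}
Fix any $P_X,P_N,\alpha_I,\alpha_U$. For every $P_I$ and in every equilibrium, $\Phi<\Phi_\infty$. Moreover $\Phi\to\Phi_\infty$ as $P_I^{-1}\to0$, whichever equilibria are selected.
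\end{theorem}

Hence the insider strictly gains from any sufficiently large improvement of her signal in all directions. Among aligned signals, every improvement helps.

\begin{proposition}\label{P:aligned}
Fix any $P_X,P_N,\alpha_I,\alpha_U$. If $P_I\preceq\wt P_I$ are distinct and both aligned, then $\Phi_0<\Phi(P_I)<\Phi(\wt P_I)$.
\end{proposition}

The two signals need not commute with each other. In particular, utility increases in the whole matrix $P_I$ when $P_N=p_NP_X^{-1}$, and it increases along $P_I=p_IP_X$ for every $P_N$. Alignment cannot be dropped.

\begin{theorem}\label{T:negative}
Let $d=2$ and fix any $P_X,\alpha_I,\alpha_U$. For a nonempty open set of $(P_I,P_N)$, the unique equilibrium has $\Phi<\Phi_0$.
\end{theorem}

For such $P_I$ and small $p_I>0$ we have $p_IP_X\prec P_I$, but $\Phi(p_IP_X)>\Phi_0>\Phi(P_I)$.

\section{Intuition and predictions}\label{S:int}

The proof of Theorem \ref{T:perfect} starts from the factorization
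\begin{equation}\label{E:factor}
\Phi=\det(\Id+K^{-1}S)\,\det\big(\Id+(K+S)^{-1}MNM'\big).
\end{equation}
The first factor measures the gain from trading on the signal, and the second the further gain from trading against noise demand. Perfect information maximizes both.

In the example behind Theorem \ref{T:negative}, two payoffs are correlated. The first asset has almost no noise trading, and the signal is weak and concerns the second asset. Along the equilibrium path, the uninformed trader charges almost what he would charge if there were no signal. However, he would read an unusual mix of the two order flows as news. This pushes the insider away from the hedge she would choose without a signal. The cost of the distortion stays bounded away from zero while the gain from the signal vanishes. So the effect of research on a large trader's utility depends on how it is spread across assets, relative to where noise traders are active.

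\appendix
\section{Proofs}\label{A:proofs}

\subsection{Existence and uniqueness}

\begin{proof}[Proof of Proposition \ref{P:char} and \eqref{E:CE}]
Following AR, let $\QQ_0$ have density proportional to $e^{-\wh\Pi'X}$. Each trader then minimizes a conditional $\QQ_0$-expectation of $e^{-\theta'(X-p)}$. Under $\QQ_0$, the vector $X_0=X-\mu_X+\Sigma\wh\Pi$ is $\mathcal N(0,\Sigma)$. The vectors $\wh X=\EE^{\QQ_0}[X_0\mid G]$ and $z=Z_N/\alpha_I$ are independent, centered and Gaussian, with covariances $S$ and $N$.

The insider maximizes $\theta'(\wh X-v-Mz)-\frac12\theta'K\theta$. As $S\succ0$, a maximizer exists almost surely if and only if $K\succ0$. In that case $B+B'=K+R\succ0$, so $B$ is invertible, and $Ky+v=h:=\wh X+B'z$.

Put $T=S(S+J^{-1})^{-1}$, so that $\Id-T=(\Id+SJ)^{-1}$. Given $y$, the vector $X_0$ has mean $Th$ and covariance $\Sigma_U=R+(\Id-T)S$. Hence $\theta_U=\Sigma_U^{-1}(Th-v-My)$. Clearing means $\theta_U=-\gamma y$. Since $y$ has a density, this is equivalent to $v=Tv$ and $M=TK+\gamma\Sigma_U$. The first equation says $v=0$. Multiplying the second by $\Id+SJ$ and using $K-M=B'$ gives \eqref{E:cubic}. Finally, $\EE^{\QQ_0}\exp(-\frac12|\wh X-Mz|^2_{K^{-1}})=\Phi^{-1/2}$, which gives \eqref{E:CE}.
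\end{proof}

A change of asset basis replaces each of $\Sigma,S,R,Q,M$ by $\Gamma(\cdot)\Gamma'$, with $\Gamma$ invertible. This preserves \eqref{E:cubic}, $\Phi$, $\chi$ and the $q_k$. For the rest of this subsection, and in the next one, we choose the basis so that $S=\Id$. Then $\chi$ is the condition number of $R$, and \eqref{E:cubic} becomes
\begin{equation}\label{E:C}
C=D+JC',\qquad B=C-\rho',\qquad BJB'=Q,
\end{equation}
with $D=\gamma\Id+(1+2\gamma)R$ and $\rho=\gamma R$.

We study \eqref{E:C} for any symmetric $D\succ0$ and any square $\rho$ with $\rho+\rho'\preceq D$. Let $\JJ=\{J=J':0\prec J\prec\Id\}$. For symmetric $J$ of norm less than one, the map $C\mapsto D+JC'$ is a contraction. Its fixed point is
\begin{equation}\label{E:stein}
C=(\Id+J)Z,\qquad Z=\sum_{j\geq0}J^jDJ^j,\qquad\text{and}\qquad C+C'=D+(\Id+J)Z(\Id+J).
\end{equation}
So $B+B'\succ0$, and $\Psi(J):=BJB'$ maps $\JJ$ analytically into the positive definite cone.

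\begin{lemma}\label{L:degree}
$\Psi$ is proper, uniformly over compact sets of such $(D,\rho)$, and has degree one.
\end{lemma}

\begin{proof}
Let $Jx=ex$ with $|x|=1$. Then $x'Cx=x'Dx/(1-e)$, and $x'\Psi(J)x\geq e(x'Bx)^2$. So if $\Psi(J)$ stays in a compact subset of the cone, the eigenvalues of $J$ stay away from $1$ and $B$ is bounded. As $\det\Psi(J)=(\det B)^2\det J$, they also stay away from $0$.

The Brouwer degree is therefore constant along the segment from $(D,\rho)$ to $(\Id,0)$. At that endpoint $\Psi(J)=J(\Id-J)^{-2}$. This is a bijection whose derivative at $\Id/2$ is a positive multiple of the identity.
\end{proof}

Return to the market values of $D$ and $\rho$. For $J\in\JJ$, write $\bar x=(\Id+J)x$ and
\begin{gather*}
b=\gamma(\Id-J)^{-1},\qquad Z_1=(1+2\gamma)\sum_{j\geq0}J^jRJ^j,\\
B_1=(\Id+J)Z_1-\gamma R,\qquad K_1=(\Id+J)Z_1(\Id+J).
\end{gather*}
From \eqref{E:stein},
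\begin{equation}\label{E:struct}
\begin{gathered}
B=b+B_1,\qquad K=2b+K_1,\qquad B_1+B_1'=K_1+R,\\
B_1\bar x=K_1x-\gamma R\bar x,\qquad |x|^2_{K_1}\geq(1+2\gamma)|\bar x|_R^2 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:eq}]
(i) In an equilibrium $C+C'\succ0$, and $Jx=ex$ gives $(1-e)x'Cx=x'Dx$. Hence $J\in\JJ$. Conversely, $J\in\JJ$ gives $K\succ0$ by \eqref{E:struct}. So equilibria correspond bijectively to the solutions $J\in\JJ$ of $\Psi(J)=Q$, and Lemma \ref{L:degree} provides one.

(ii) Let $U=(\Id-J)(\Id+J)^{-1}$. From $Z_1-JZ_1J=(1+2\gamma)R$ we get $UK_1+K_1U=2(1+2\gamma)R$. Thus $(1+2\gamma)\tr(K_1^{-1}R)=\tr U<d$, and so $K_1\succeq(1+2\gamma)R/d$. Also $K_1\succeq(1+2\gamma)\lambda_{\min}(R)\Id\succeq(1+2\gamma)R/\chi$. Every equilibrium therefore satisfies
\begin{equation}\label{E:accr}
\tfrac12(B+B')\succeq\gamma\Id+cR,
\end{equation}
where $2c$ is the left side of \eqref{E:uniq}.

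Suppose two equilibria $B,\wt B$ satisfy \eqref{E:accr} with constants $c,\wt c\geq0$. Put $F=B^{-1}Q^{1/2}$, $\wt F=\wt B^{-1}Q^{1/2}$, $H=\wt F-F$ and $Y=\wt FH'$. Note that $FF'=J\prec\Id$ and $BH=(B-\wt B)\wt F$. Equation \eqref{E:cubic} reads $B=R+\gamma\Sigma+FQ^{1/2}+\gamma FF'R$. Subtract the same equation for $\wt B$ and use $Q^{1/2}=\wt F'\wt B'$ to get
\[
B-\wt B=-Y'(\wt B'+\gamma R)-\gamma FH'R .
\]
Multiply on the right by $Y$ and take traces:
\[
\tr(H'BH)+\tr\big(Y'(\wt B'+\gamma R)Y\big)=-\gamma\tr(FH'RY).
\]
In Frobenius norms, this gives
\[
\gamma\|H\|^2+c\|R^{1/2}H\|^2+(\wt c+\gamma)\|R^{1/2}Y\|^2\leq\gamma\|R^{1/2}H\|\,\|R^{1/2}Y\|.
\]
Hence $H=0$, and $B=\wt B$, as soon as $4c(\wt c+\gamma)\geq\gamma^2$. For $c=\wt c$ this is \eqref{E:uniq}.

If the signal is aligned, there is a basis in which $S=\Id$ and $R,Q$ are diagonal. Applying (i) to each coordinate gives a diagonal equilibrium, with $M\succ\gamma\Sigma$ by \eqref{E:cubic}. It satisfies \eqref{E:accr} with $c=1+\gamma$, so it equals every other equilibrium.

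(iii) The function $\det M$ is analytic in $J$ on $\{-\Id\prec J\prec\Id\}$ and equals $\det(\gamma\Sigma)>0$ at $J=0$. Its zero set in $\JJ$ is null, and so is the image of that set under the smooth map $\Psi$.
\end{proof}

\subsection{The perfect-information bound}

Fix an equilibrium, with $S=\Id$. Let $\mu_k>\gamma$ solve $\mu_k(\mu_k-\gamma)=q_k$. The $q_k$ are the Courant--Fischer values of both quotients $|x|_Q^2/|x|_\Sigma^2$ and $|x|^2_{\Sigma^{-1}}/|x|_N^2$. Since $J^{-1}=B'NB$ and $\Sigma=\Id+R$,
\begin{equation}\label{E:CS}
|Bx|_N^2=|x|^2_{J^{-1}},\qquad |x_1+Rx_2|^2_{\Sigma^{-1}}\leq|x_1|^2+|x_2|_R^2 .
\end{equation}
We work in an orthonormal eigenbasis of $J$. In scalar formulas, $e\in(0,1)$ is an eigenvalue of $J$, $b=\gamma/(1-e)$, and the name of a vector stands for its corresponding coordinate.

\begin{lemma}\label{L:one}
The $k$-th smallest eigenvalue of $K$ is strictly larger than $2\mu_k$.
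\end{lemma}

\begin{proof}
Call this eigenvalue $2\mu$. By \eqref{E:struct}, $K\succ2\gamma\Id$, so $r:=1-\gamma/\mu\in(0,1)$. Let $x\neq0$ lie in the span of the first $k$ eigenvectors of $K$, and put $w=(2\Id-K/\mu)x$. Then $|w|^2\leq2r\,x'w$. Next,
\[
x'(\Id-J)K_1x=\bar x'(\Id-J)Z_1\bar x\geq\tfrac12\big(|\bar x|^2_{Z_1}-|J\bar x|^2_{Z_1}\big)=\tfrac12(1+2\gamma)|\bar x|_R^2>\gamma|\bar x|_R^2 .
\]
The left side equals $\mu[2x'(r\Id-J)x-x'(\Id-J)w]$. Also $B\bar x=\mu((1+r)x-w)-\gamma R\bar x$.

Put $a=(1-r^2)/(2r)\geq\gamma/\mu$, and define $\kappa$ by $2r\kappa=2(1+r)+a(1-r)$. By \eqref{E:CS} and the bounds above, $\mu^{-2}|B\bar x|^2_{\Sigma^{-1}}$ is strictly less than the sum over coordinates of
\begin{multline*}
((1+r)x-w)^2+a\big(2(r-e)x^2-(1-e)xw\big)+\kappa(2rxw-w^2)\\
=\frac{r(1+e)^2}{e}x^2-\Big[\frac{(e-r)^2}{re}x^2-a(e-r)xw+(\kappa-1)w^2\Big].
\end{multline*}
The bracket is nonnegative, because $1/(re)$ and $\kappa-1$ are at least $1/r$, while $a\leq1/(2r)$. Hence
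\[
|B\bar x|^2_{\Sigma^{-1}}<\mu^2r|\bar x|^2_{J^{-1}}=\mu(\mu-\gamma)|B\bar x|_N^2 .
\]
The vectors $B\bar x$ span a $k$-dimensional space, so $q_k<\mu(\mu-\gamma)$.
\end{proof}

\begin{lemma}\label{L:two}
The $k$-th largest eigenvalue of $(K+\Id)^{-1}MNM'$ is at most $\mu_k^2/(q_k(2\mu_k+1))$.
\end{lemma}

\begin{proof}
Write $q=q_k$, $\mu=\mu_k$, $m=2\mu+1$ and $r=1-\gamma/\mu$. Then $q=\mu^2r$, and the claimed bound is $\lambda=1/(mr)$.

\smallskip\noindent\emph{Case 1: $2q\leq\gamma$, that is, $mr\leq1$.} Put
\[
c=\frac{\gamma}{1+\gamma},\qquad \kappa=\frac{m-r}{m(1-r)^2(1+r)}\geq1,\qquad \nu=\frac{2(1-mr)}{c\,m^2(1-r^2)}\geq0 .
\]
These constants satisfy
\begin{equation}\label{E:budget}
(1+2\gamma)\lambda-\frac{\kappa\gamma^2}{q}=\frac{2(1-\mu r)}{m(1+r)}\geq\frac{2\mu(1-mr)}{m^2(1+r)}=\nu c\gamma .
\end{equation}
In particular $\nu c^2\leq2\lambda$. For $\theta\in\RR^d$ define $u=B^{-1}M'\theta$, $w=u-J\theta$ and $x=w+c\bar\theta$. Transposing \eqref{E:cubic} gives $Bw=\gamma(\theta+R\bar\theta)$.

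Restrict $\theta$ to a subspace of codimension at most $k-1$ on which $q|Bw|_N^2\leq|Bw|^2_{\Sigma^{-1}}$. By \eqref{E:struct} and \eqref{E:CS},
\begin{equation}\label{E:b1}
|w|^2_{J^{-1}}-\frac{\gamma^2}{q}|\theta|^2\leq\frac{\gamma^2}{q(1+2\gamma)}|\theta|^2_{K_1}.
\end{equation}
Also $b(u-\theta)=bw-\gamma\theta=\gamma R\bar\theta-B_1w=cR\bar\theta+cK_1\theta-B_1x$. Using $B_1+B_1'=K_1+R$ and completing squares,
\begin{equation}\label{E:b2}
x'b(u-\theta)\leq\frac{c^2}{2}\big(|\bar\theta|_R^2+|\theta|^2_{K_1}\big)\leq\frac{c\gamma}{1+2\gamma}|\theta|^2_{K_1}.
\end{equation}
In each coordinate, with $\delta=u-\theta$ and $\tau=(e-r)\theta$, we have the identity
\begin{multline*}
\lambda(1+2b)\theta^2-\frac{u^2}{e}+\kappa\Big(\frac{w^2}{e}-\frac{\gamma^2}{q}\theta^2\Big)+\nu\,xb\delta\\
=\frac{\kappa-1}{e}\Big(\delta-\frac{\tau}{r}\Big)^2+b\Big(\nu\delta^2+\frac{2c\nu\,\delta\tau}{1-r}+\frac{2\lambda\tau^2}{(1-r)^2}\Big).
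\end{multline*}
To verify it, expand the left side in $(\theta,\delta)$. Up to terms constant in $e$, the coefficient of $\theta^2$ is $(\kappa-1)/e+\kappa e+2\lambda b$, and that of $\theta\delta$ is $2(\kappa-1)/e+2c\nu b$. By the choice of $\kappa$ and $\nu$, the first coefficient has a double zero at $e=r$ and the second vanishes there.

The right side is nonnegative because $\kappa\geq1$ and $\nu c^2\leq2\lambda$. Sum over coordinates and apply \eqref{E:budget}--\eqref{E:b2}. This gives $|M'\theta|_N^2=|u|^2_{J^{-1}}\leq\lambda|\theta|^2_{K+\Id}$ on our subspace, which proves the claim.

\smallskip\noindent\emph{Case 2: $2q\geq\gamma$.} Put $\zeta=2\mu-\gamma$, $\beta_1=(m^2-1)/(2\zeta m^2)$ and $\beta_0=\mu^2/m-\beta_1q$. We will show that $\beta_0\geq0$ and that, for all $\theta,z\in\RR^d$,
\begin{equation}\label{E:form}
|\theta|^2_{K+\Id}-2\theta'Mz+\beta_0|z|_\Sigma^2+\beta_1|z|_Q^2\geq0 .
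\end{equation}
This suffices. It gives $|Mz|^2_{(K+\Id)^{-1}}\leq(\beta_0/q+\beta_1)|z|_Q^2=\lambda|z|_Q^2$ on a subspace of codimension $k-1$ where $q|z|_\Sigma^2\leq|z|_Q^2$, and $NM'(K+\Id)^{-1}M$ has the eigenvalues in question.

Define
\[
\vartheta=\frac{2q-\gamma}{\zeta m},\qquad L=\frac{\zeta}{2+\gamma},\qquad \sigma=\frac{L-1}{L+1}\in(-1,1),\qquad c=(1+\sigma)\vartheta,
\]
and the vectors $\omega=B'z$ and $\ell=cJ(\Id+\sigma J)^{-1}(\vartheta z-\bar\theta)$. We have $|z|_Q^2=|\omega|_J^2$ and $Mz=\gamma z+J\omega+\gamma(\Id+J)Rz$. Add $0=2\ell'(bz+B_1'z-\omega)$ to the left side of \eqref{E:form}. The result is $\mathcal R$ plus the sum over coordinates of $\mathcal S$, where
\begin{align*}
\mathcal S&=(1+2b)\theta^2-2\gamma\theta z-2e\theta\omega+\beta_0z^2+\beta_1e\omega^2+2\ell(bz-\omega),\\
\mathcal R&=|\bar\theta|^2_{Z_1}-2\gamma\bar\theta'Rz+\beta_0|z|_R^2+2\ell'B_1'z .
\end{align*}

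\emph{Proof that $\mathcal S\geq0$.} Let $n=2b+1$, $s=2b-\gamma$, $\Delta=\zeta s+\gamma(2+\gamma)$ and $F=(m^2-1)n-2\zeta$. Note that $m^2-1>2\zeta$, so $F>0$, and that $(1+\sigma)/(1+\sigma e)=2\zeta b/\Delta$. With $\theta_*=\theta-bz/n$ and $\omega_*=\omega-bz$,
\[
\mathcal S=n\theta_*^2+g(e)z^2+\beta_1e\omega_*^2-2\omega_*(f_1\theta_*+f_2z),
\]
where
\begin{align*}
g(e)&=\beta_0+\beta_1eb^2-\frac{b^2}{n}=\frac{(s-\zeta)^2F}{8\zeta m^2n},\\
f_1&=e\Big(1-\frac{2\zeta s\vartheta}{\Delta}\Big)=\frac{e\,(2b\zeta+\gamma(m+1)n)}{m\Delta},\\
f_2&=eb\Big(\frac{2\zeta\vartheta^2}{\Delta}-\beta_1\Big)+\frac{bf_1}{n}=\frac{eb\,(\zeta-s)F}{2m^2\Delta n}.
\end{align*}
The factorizations use $m=\zeta+1+\gamma$, $4q=\zeta^2-\gamma^2$ and $2eb=s-\gamma$. By Cauchy--Schwarz, $(f_1\theta_*+f_2z)^2\leq W(n\theta_*^2+g(e)z^2)$, where
\[
W=\frac{f_1^2}{n}+\frac{2\zeta e^2b^2F}{m^2\Delta^2n}=\frac{e^2(m+1)}{m^2\Delta^2}\Big[4b\zeta\gamma+\gamma^2(m+1)n+2\zeta b^2(m-1)\Big].
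\]
Multiplied by $2\zeta e$, the last bracket equals $(m-1)(\Delta^2-\gamma^2(m+1)^2)+2e\zeta\gamma^2(m+1)$. Hence
\[
\beta_1e-W=\frac{e\gamma^2(m+1)^2(m^2-1-2e\zeta)}{2\zeta m^2\Delta^2}>0,
\]
and $\mathcal S\geq0$ follows.

The formula for $g$ also holds at $e=0$. Use $F\geq4\mu^2n$, then $0\leq\vartheta\leq2q/(\zeta m)$ and $(2+\gamma)(1+2\gamma)\geq2(1+\gamma)^2$, to get
\begin{equation}\label{E:g0}
\beta_0-\frac{\gamma^2}{1+2\gamma}=g(0)\geq\frac{2q^2}{\zeta m^2}\geq\frac{L\vartheta^2(1+\gamma)^2}{1+2\gamma}.
\end{equation}
In particular $\beta_0\geq0$.

\emph{Proof that $\mathcal R\geq0$.} Define vectors $\theta_j=R^{1/2}J^j\bar\theta$ for $j\geq0$, $z_j=R^{1/2}J^jz$ for $j\geq1$, and $z_0=\frac{1+\gamma}{1+2\gamma}R^{1/2}z$. Let $\phi_0=0$ and $\phi_{j+1}=z_j+z_{j+1}-\sigma\phi_j$. All these sequences decay geometrically. Expanding $(\Id+\sigma J)^{-1}$ in a power series,
\[
\frac{\ell'B_1'z}{1+2\gamma}=\sum_{j\geq0}(R^{1/2}J^j\ell)'(z_j+z_{j+1})=c\sum_{j\geq0}(\vartheta z_j-\theta_j)'\phi_j .
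\]
The recursion gives
\[
|z_{j+1}-\phi_{j+1}|^2-|z_j-\phi_j|^2=(1-\sigma)\big(2z_j'\phi_j-(1+\sigma)|\phi_j|^2\big).
\]
Summing over $j$ yields $2c\vartheta\sum z_j'\phi_j=c^2\sum|\phi_j|^2-L\vartheta^2|z_0|^2$. Therefore
\[
\mathcal R=(1+2\gamma)\sum_{j\geq0}|\theta_j-c\phi_j|^2-2\gamma\bar\theta'Rz+\Big(\beta_0-\frac{L\vartheta^2(1+\gamma)^2}{1+2\gamma}\Big)|z|_R^2 .
\]
Keeping only $j=0$ and using \eqref{E:g0}, we get $\mathcal R\geq(1+2\gamma)\big|\bar\theta-\frac{\gamma}{1+2\gamma}z\big|_R^2\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:perfect}]
By \eqref{E:factor} and Lemmas \ref{L:one} and \ref{L:two},
\[
\Phi<\prod_k\Big(1+\frac1{2\mu_k}\Big)\Big(1+\frac{\mu_k^2}{q_k(2\mu_k+1)}\Big)=\prod_k\Big(1+\frac{2\mu_k-\gamma}{2q_k}\Big)=\Phi_\infty .
\]
Now let $P_I^{-1}\to0$, and normalize with $\Gamma=S^{-1/2}$. Then $(D,\rho)\to(\gamma\Id,0)$, and the normalized $Q$ tends to a matrix $Q_\infty$ with eigenvalues $q_k$. By Lemma \ref{L:degree}, the equilibrium matrices $J$ eventually stay in a compact subset of $\JJ$. At any limit point, $M=B=b\succ\gamma\Id$ and $M(M-\gamma\Id)=Q_\infty$. For this $M$ the determinant in \eqref{E:CE} is $\Phi_\infty$.
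\end{proof}

\subsection{Aligned signals}

\begin{proof}[Proof of Proposition \ref{P:aligned}]
The one-asset case is Theorem 3.2 of AR; we include a short proof. Let $\Sigma=1$, $S=s\in(0,1)$ and $Q=q$. By \eqref{E:factor},
\[
\Phi=\varphi(q,s):=\Big(1-\frac{s}{2M+1}\Big)^{-1}\Big(1+\frac{M^2}{q(2M+1)}\Big).
\]
Equation \eqref{E:cubic} is $(M-\gamma)B^2=qsC$, with $B=M+1-s$ and $C=M+(1+\gamma)(1-s)$. Here $\gamma<M<B<C<(1+\gamma)B$, so $x:=2/B-1/C$ satisfies $0<x<(1+2\gamma)/(M-\gamma)$. Implicit differentiation in $s$ gives
\[
\Big(\frac1{M-\gamma}+x\Big)\dot M=\frac1s+x-\frac\gamma C>0 .
\]
Moreover,
\[
(2M+1)\Big(\frac1{M-\gamma}+x\Big)>2+2x>2s\Big(\frac1s+x-\frac\gamma C\Big),
\]
so $2s\dot M<2M+1$. Both $M$ and $s/(2M+1)$ thus increase strictly in $s$, and so does $\varphi$. As $s\to0$ we have $M\to\gamma$, and $\varphi$ tends to its no-signal value.

In general, choose the basis so that $\Sigma=\Id$. Alignment says that $S$ and $\wt S$ commute with $Q$. The unique equilibrium is diagonal in a joint eigenbasis of $Q$ and $S$, so $\Phi=\prod_k\varphi(q_k,s_k)$ over their joint eigenvalues, and likewise for $\wt S$. On each eigenspace of $Q$ we have $S\preceq\wt S$, so the ordered eigenvalues weakly increase. At least one increases strictly, since $\tr S<\tr\wt S$.
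\end{proof}

\subsection{The two examples}

For square matrices $A,\rho,S,N$, consider the polynomial system in $(B,E)$
\begin{equation}\label{E:sys}
B=A+E(B'+\rho),\qquad EB'NB=S .
\end{equation}
Call a solution \emph{regular} if $B$ is invertible, $E$ has spectral radius less than one, and the derivative of the system in $(B,E)$ is invertible. By the implicit function theorem, regular solutions persist under small changes of the data.

Any $R,S,N\succ0$ come from a market. For $A=R+\gamma\Sigma$ and $\rho=\gamma R$, system \eqref{E:sys} is \eqref{E:cubic} with $E=SJ$. A regular solution is then an equilibrium, because $J\in\JJ$ in the basis where $S=\Id$.

The next lemma adds an asset with little noise trading. Block indices $1$ and $2$ refer to the first coordinate and to the remaining ones.

\begin{lemma}\label{L:add}
Suppose $A_{11}\neq0$ and $c:=A_{11}+\rho_{11}\neq0$. Put
\[
\wh A=A_{22}-A_{21}\rho_{12}/c,\qquad \wh\rho=\rho_{22}-(A_{12}'+\rho_{21})\rho_{12}/c .
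\]
Let $(\wh B,\wh E)$ be a regular solution for $(\wh A,\wh\rho,\wh S,\wh N)$, with $\wh S,\wh N\succ0$. Then for small $\epsilon>0$ there is a regular solution for $(A,\rho,\diag(0,\wh S),\diag(\epsilon,\wh N))$, and as $\epsilon\to0$,
\[
B\to\begin{pmatrix}A_{11}&A_{12}\\0&\wh B\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
Let the first row of $E$ be zero and the first row of $B$ be that of $A$. This solves the first rows of \eqref{E:sys}. With $f=E_{21}B_{21}'+E_{22}B_{22}'$, the remaining equations at $\epsilon=0$ are
\begin{align*}
B_{21}&=A_{21}+cE_{21}+E_{22}(A_{12}'+\rho_{21}), & f\wh NB_{21}&=0,\\
B_{22}&=A_{22}+E_{21}(B_{21}'+\rho_{12})+E_{22}(B_{22}'+\rho_{22}), & f\wh NB_{22}&=\wh S.
\end{align*}
The last equation makes $f$ invertible, so the top right one says $B_{21}=0$. The top left one then determines $E_{21}$, and the bottom two become the system for $(\wh B,\wh E)$. The same elimination shows that the derivative is invertible, so the solution continues to small $\epsilon>0$.

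For such $\epsilon$, $B'NB$ is invertible. The linearized first rows of \eqref{E:sys} therefore force the variations of the first rows of $E$ and $B$ to vanish, and the full derivative is invertible. The nonzero eigenvalues of $E$ are those of $E_{22}$, which is close to $\wh E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:negative}]
Choose the basis so that $\Sigma$ has unit diagonal and off-diagonal entry $r\in(0,1)$. Let $t=\gamma/(1+2\gamma)$. For small $s\geq0$ take $R=\Sigma-\diag(0,s)$, $A=R+\gamma\Sigma$, $\rho=\gamma R$, $\wh S=s$ and $\wh N=1$. At $s=0$ the reduced system has the regular solution $\wh B=(1+\gamma)(1-tr^2)$, $\wh E=0$. It persists for small $s>0$.

Apply Lemma \ref{L:add}, and then make $S_{11}$ slightly positive, keeping $R=\Sigma-S$. We obtain a sequence of markets and regular equilibria with $S\to0$, $N\to\diag(0,1)$ and
\[
B\to(1+\gamma)\begin{pmatrix}1&r\\0&1-tr^2\end{pmatrix},\qquad
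K\to(1+2\gamma)\begin{pmatrix}1&tr\\tr&1-2t(1-t)r^2\end{pmatrix}.
\]
The second column of $M$ tends to $\gamma\,(r,\,1-(1-t)r^2)'$. Hence
\[
\Phi\to1+\gamma t\Big(r^2+\frac{(1-r^2)^2}{1-(2t-t^2)r^2}\Big)<1+\gamma t,
\]
because $2t-t^2<1$. On the other hand, $\Phi_0=\det(\Id+\gamma t\Sigma N)\to1+\gamma t$. So $\Phi<\Phi_0$ far along the sequence, and by regularity also in nearby markets. Uniqueness is Theorem \ref{T:eq}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:multiple}]
Call $(A,\rho)$ \emph{multiple} if \eqref{E:sys} has at least three regular solutions for some $S,N\succ0$. This is an open property. By Lemma \ref{L:add} and a perturbation of $S_{11}$, it passes from $(\wh A,\wh\rho)$ to $(A,\rho)$. We first find a multiple pair with $\rho$ non-symmetric, and then add assets until the pair comes from a market.

\smallskip\noindent\emph{Step 1.} We find, in some dimension $n\in\{2,3\}$, matrices $D\succ0$ and $\rho$ with $D\succ\rho+\rho'$, such that the Jacobian determinant of $\Psi$ is negative somewhere in $\JJ$. Start from
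\[
D_*=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \rho_*=\begin{pmatrix}1/2&1\\0&1/2\end{pmatrix},\qquad J_*=\diag(0,1/2),
\]
so that $D_*=\rho_*+\rho_*'$. With $C_*$ from \eqref{E:stein},
\begin{equation}\label{E:neg}
\det\big((\Id-J_*)^{-1}C_*-\rho_*'\big)=\det\begin{pmatrix}1/2&1\\2&7/2\end{pmatrix}<0 .
\end{equation}
Add a small positive multiple of $\Id$ to $D_*$. The Jacobian of $\Psi$ is then analytic in $J$ and nonzero at $J=0$. So we can move $J_*$ slightly to a point of $\JJ$ where the Jacobian is nonzero, keeping the left side of \eqref{E:neg} negative. If the Jacobian is negative there, we are done.

Otherwise take $D=\diag(D_*,0)$, $\rho=\diag(\rho_*,-\beta)$ and $J=\diag(J_*,\sigma)$, with $\beta>0$ and $\sigma\in(0,1)$. Then $C=\diag(C_*,0)$ and $B=\diag(B_*,\beta)$, where $B_*=C_*-\rho_*'$. The derivative of $\Psi$ preserves block-diagonal variations and has positive determinant on them. An off-diagonal variation of $J$, with upper right block $h\in\RR^2$, changes only the off-diagonal blocks of $B$ and $\Psi$. Their upper right blocks vary by
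\[
(\Id-\sigma J_*)^{-1}J_*C_*h\qquad\text{and}\qquad\big[\beta B_*+(\sigma\beta\Id+B_*)(\Id-\sigma J_*)^{-1}J_*C_*\big]h .
\]
As $\beta\to\infty$ and $\sigma\to1$, the bracket divided by $\beta$ tends to the matrix on the left of \eqref{E:neg}. So the Jacobian is negative for suitable $\beta,\sigma$. It stays negative when the last entry of $D$ is made slightly positive.

By the inverse function theorem and Sard's theorem, some regular value $Q$ of $\Psi$ has a preimage with negative Jacobian. The degree is one, so $Q$ has at least three preimages. By \eqref{E:C}, they give regular solutions of \eqref{E:sys} with $A=D-\rho'$, $S=\Id$, $N=Q^{-1}$ and $E=J$. Thus $(D-\rho',\rho)$ is multiple.

\smallskip\noindent\emph{Step 2.} For matrices $\xi,\Theta$ of compatible sizes define
\[
\mathcal P(\xi,\Theta)=\big(\xi'(\Id+\Theta)\xi,\ \xi'(\Id+\Theta)'\Theta\xi\big).
\]
Put $\zeta=D^{-1/2}\rho$ and $\xi=D^{1/2}-\zeta$. Then $\xi'\xi-\zeta'\zeta=D-\rho-\rho'\succ0$. So $\Theta_0=\zeta\xi^{-1}$ is a contraction of $\RR^n$, and $\mathcal P(\xi,\Theta_0)=(D-\rho',\rho)$.

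View $\RR^n$ as a hyperplane in $\RR^{n+1}$. We approximate $\Theta_0$ on $\RR^n$ by a finite product $\Theta$ of orthogonal projections onto hyperplanes, using a device familiar from the quantum Zeno effect \citep{AV}. Given a unit vector $x\in\RR^n$, take the plane spanned by $x$ and the last coordinate vector. Project successively onto finely spaced lines of this plane, leaving its orthogonal complement fixed. In the limit this turns $x$ through any angle $\phi$. A final projection onto $\RR^n$ multiplies $x$ by $\cos\phi$ overall. Such maps include all reflections of $\RR^n$, so by the singular value decomposition their products give all contractions. Hence $\mathcal P(\xi,\Theta)$ is multiple for some finite product $\Theta$, where $\xi$ now has an added zero row.

\smallskip\noindent\emph{Step 3.} Write $\Theta=(\Id-\eta\eta')\Theta_1$, where $|\eta|=1$ and $\Theta_1$ has one factor fewer. A product of orthogonal projections fixes every vector whose norm it preserves, so $\Id+\Theta_1$ is invertible. Adjoin $\xi_1=(\Id+\Theta_1)^{-1}\eta$ to $\xi$ as a first column, and let $(A,\rho)=\mathcal P((\xi_1,\xi),\Theta_1)$. Then $2A_{11}=1+|\xi_1|^2-|\Theta_1\xi_1|^2\geq1$, and
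\[
A_{11}+\rho_{11}=1,\quad A_{21}=\xi'\eta,\quad \rho_{12}=\eta'\Theta_1\xi,\quad A_{12}'+\rho_{21}=\xi'(\Id+\Theta_1)'\eta .
\]
These formulas give $(\wh A,\wh\rho)=\mathcal P(\xi,\Theta)$, so $(A,\rho)$ is multiple. Repeat until no factor is left. We reach a multiple pair of the form $\mathcal P(\xi,\Id)=(R_0,R_0)$, where $R_0=2\xi'\xi\succeq0$ has some size $d$. Let $S_0,N_0$ be the associated matrices.

System \eqref{E:sys} is unchanged when $S$ and $N$ are multiplied by the same positive number. Take the market with $R=R_0/\gamma+\Id/\gamma^2$, $S=S_0/\gamma^2$ and $N=N_0/\gamma^2$. As $\gamma\to\infty$, its pair $(R+\gamma\Sigma,\gamma R)$ tends to $(R_0,R_0)$. For all large $\gamma$ it therefore has three regular solutions, and so do all nearby markets.
\end{proof}

\end{document}
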